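\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{axiom}{Axiom}
\newtheorem*{property}{Property}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Strongest Individual Rationality and the Convex Hull of Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study solutions of finite normal form games that may prescribe correlated behavior and that respect strategic equivalence. Babichenko showed that the weakest notion of individual rationality confines such a solution to the coarse-correlated equilibria. We ask what the strongest notion is, and where it leads.
\begin{itemize}
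\item Among nonempty solutions that satisfy the weakest notion, the highest payoff that can be promised to a player on the basis of his own payoff function is his minmax value against \emph{independent} opponents.

\item If a solution keeps this promise, and its behaviors survive the arrival of passive outsiders who bet on the players' actions, then it contains only lotteries over Nash equilibria. Three more axioms make it exactly the convex hull of the Nash equilibria.

\item In the limit, no outsiders are needed. When a game is replicated $k$ times, the outcomes allowed by strategic equivalence and the minmax bound converge to the convex hull of its Nash equilibria. The rate is $O(1/k)$ if all its equilibria are regular.
\end{itemize}
\end{abstract}

\section{Introduction}

\emph{Individual rationality} gives each player a reservation level, computed from his own payoffs, and asks that he receive at least this much. Babichenko \citep{b} observed that this mild requirement becomes powerful when the solution must also ignore payments that a player cannot influence. The pure maxmin level then already forces pure and mixed behaviors to be Nash equilibria, so for these behaviors there is little left for a higher level to do. For correlated behaviors it forces only coarse-correlated equilibrium, and much room remains. How far can the level be raised before the solution becomes empty, and which behaviors are left at the top?

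This note answers both questions for finite games. Although solutions are free to correlate the players, both answers involve independent randomization.

Our main axioms are the following. The first two are taken from \citep{b}.

\begin{itemize}
\item Strategic equivalence (SE): the solution does not change when a function of the opponents' actions is added to a player's payoff.

\item Pure individual rationality (PIR): each player gets at least what he can secure with a pure action.

\item Minmax individual rationality (MIR): each player gets at least his minmax value against opponents who randomize independently.

\item Irrelevance of bettors (IB): if we add an outsider who can accept or decline a fixed-odds bet on one player's action, and who affects nobody else's payoff, then every behavior in the solution extends to a behavior in the solution of the larger game.
\end{itemize}

Nash, correlated and coarse-correlated equilibrium all satisfy (SE), (PIR) and (IB). Our results are the following.

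\begin{enumerate}
\item The \emph{guarantee} that a solution gives a player is the worst payoff it may assign him, over all payoff functions of his opponents. No nonempty solution that satisfies (SE) and (PIR) guarantees more than the minmax value, and Nash equilibrium guarantees exactly this value (Proposition \ref{pro:top}). In this sense (MIR) is the strongest notion of individual rationality.

\item The convex hull of the Nash equilibria is the largest solution that satisfies (SE), (MIR) and (IB) (Corollary \ref{cor:largest}). Hence a nonempty solution that satisfies (SE), (PIR) and (IB) gives the best possible guarantees if and only if it consists of lotteries over Nash equilibria (Corollary \ref{cor:best}). None of the assumptions in this last statement mentions independence.

\item If we add convexity, the simultaneous maximizer axiom of \citep{b}, and an axiom on redundant actions, then the convex hull of the Nash equilibria is the only solution (Corollary \ref{cor:unique}). None of the six axioms can be dropped.

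\item Without (IB), we describe the behaviors allowed by (SE) and (MIR) exactly (Proposition \ref{pro:R}). If each player has a small enough influence on the others, these behaviors leave little regret even ex post (Proposition \ref{pro:lip}). In the $k$-fold replica of a game, $k\geq 2$, their outcomes are correlated equilibria of the original game, and the set of outcomes converges to the convex hull of its Nash equilibria. The rate is $O(1/k)$ when all equilibria are regular (Proposition \ref{pro:rep}).
\end{enumerate}

The closest work is \citep{b}, which axiomatizes pure Nash equilibrium; see also Voorneveld \citep{v}. Sandomirskiy and Wincelberg \citep{sw} use the link between strategic equivalence and the maxmin level to characterize the games with a unique coarse-correlated equilibrium. The axiomatic treatments of mixed Nash equilibrium in \citep{pt,nprv,bb,sstw} define a solution as a set of mixed strategy profiles, so independence is assumed from the start. Brandl \citep{br} allows correlation and, for a fixed set of players, characterizes correlated and coarse-correlated equilibrium. We let the set of players vary, as \citep{pt,nprv} do. We know of no earlier axiomatization of the convex hull of the Nash equilibria among correlated solutions. Outside observers appear in Nau and McCardle \citep{nm}, where the absence of arbitrage leads to correlated equilibrium. They also appear in Hillas, Kohlberg and Pratt \citep{hkp}, where Nash equilibrium is derived from exchangeability of the observer's beliefs; see also \citep{sop}.

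Several of our arguments have relatives elsewhere. The telescoping in Proposition \ref{pro:top} resembles the sequential transfers of dynamic mechanism design \citep{as,clrt}. Borgs et al. \citep{myth} were able to tie minmax values to Nash equilibria by adding a player whose payoffs are built from those of the game. Our bettors' payoffs do not depend on those of the game. The connection between the minmax value and conditional independence is studied for repeated games by Gossner and H\"orner \citep{gh}. The concentration argument in Proposition \ref{pro:lip} is familiar from the study of Nash equilibria of large games \citep{k,ash}. Proposition \ref{pro:rep} is modeled on the theorems on equal treatment and convergence of the core \citep{ds,d}.

\section{Preliminaries}

We mostly follow the notation of \citep{b}. A game $u=(u_i)_{i\in[n]}$ has finite action sets $A_i$ and payoff functions $u_i:A\rightarrow\mathbb{R}$, where $A=\times_i A_i$. Functions of actions are extended to distributions by taking expectations. The marginals of $x\in\Delta(A)$ are $x_i$ and $x_{-i}$. We identify a mixed strategy profile with its product distribution, and write $X_{-i}=\times_{j\neq i}\Delta(A_j)$. The \emph{best-reply payoff} against $p\in\Delta(A_{-i})$ is
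\begin{equation*}
V_i(p)=\max_{b_i\in A_i}u_i(b_i,p).
\end{equation*}

A \emph{solution} $S$ assigns to every finite game $u$, with any number of players, a set of \emph{behaviors} $S(u)\subseteq\Delta(A)$. It is \emph{nonempty} if $S(u)\neq\emptyset$ for all $u$. We write $PNE$, $NE$, $CE$ and $CCE$ for pure Nash, Nash, correlated and coarse-correlated equilibrium. In particular, $x\in CCE(u)$ means that $u_i(x)\geq V_i(x_{-i})$ for all $i$. The elements of the convex hull $\conv NE(u)$ are the \emph{lotteries over Nash equilibria}.

For $f:A_{-i}\rightarrow\mathbb{R}$, let $z(i,f)$ be the game that pays $f(a_{-i})$ to player $i$ and zero to the others. Two games are \emph{equivalent} if they differ by a sum of such games.

\begin{axiom}
\textbf{Strategic Equivalence (SE)}: $S(u)=S(v)$ whenever $u$ and $v$ are equivalent.
\end{axiom}

\begin{axiom}
\textbf{Pure Individual Rationality (PIR)}: For all $x\in S(u)$ and all $i$, $u_i(x)\geq\max_{a_i}\min_{a_{-i}}u_i(a_i,a_{-i})$.
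\end{axiom}

\begin{axiom}
\textbf{Simultaneous Maximizer (SM)}: An action profile that maximizes every $u_i$ over $A$ belongs to $S(u)$.
\end{axiom}

We use two results of \citep{b}. Axioms \textbf{(SE)} and \textbf{(PIR)} imply $S(u)\subseteq CCE(u)$ \citep[Corollary 1]{b}. Axioms \textbf{(SE)} and \textbf{(SM)} imply $S(u)\supseteq PNE(u)$ \citep[Proposition 3]{b}.

\section{Finite Games}

\subsection{The Highest Guarantee}

The \emph{guarantee} of a nonempty solution $S$ to player $i$ is
\begin{equation*}
g^S_i(u):=\inf\{u_i(x): x\in S(v) \text{ for some game } v \text{ on } A \text{ with } v_i=u_i\}.
\end{equation*}
This is the highest reservation level that depends only on $u_i$ and that $S$ always respects. The \emph{minmax value} of player $i$ is\footnote{The order of the two operations matters. Both mixed levels mentioned in \citep{b} have the maximum outside. Every coarse-correlated equilibrium respects them.}
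\begin{equation*}
mm_i(u):=\min_{y\in X_{-i}}V_i(y).
\end{equation*}

With three or more players, a player may be unable to secure $mm_i(u)$ against correlated opponents. For example, let the actions be binary, let $u_2=u_3=0$, and let player 1 get $-1$ if $a_2=a_3\neq a_1$ and $0$ otherwise. If the opponents play 1 with independent probabilities $p$ and $q$, his best reply yields $-\min\{pq,(1-p)(1-q)\}$, so $mm_1(u)=-1/4$. In the correlated equilibrium where $a_2=a_3$ is a fair coin and $a_1=0$, he gets $-1/2$.

A solution can also use correlation in a player's favor, by informing him about his opponents' actions. One might therefore hope to guarantee more than $mm_i(u)$. This is impossible, even if the solution always favors the same player.

\begin{proposition}\label{pro:top}
If a nonempty solution $S$ satisfies \textbf{(SE)} and \textbf{(PIR)}, then $g_i^S(u)\leq mm_i(u)$ for all $u$ and $i$. Equality holds for $S=NE$.
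\end{proposition}

So the following axiom is the strongest notion of individual rationality that such a solution can satisfy.

\begin{axiom}
\textbf{Minmax Individual Rationality (MIR)}: For all $x\in S(u)$ and all $i$, $u_i(x)\geq mm_i(u)$.
\end{axiom}

\begin{proof}[Proof of Proposition \ref{pro:top}]
To simplify notation let $i=1$, and let $(y_2,\dots,y_n)$ attain the minimum that defines $mm_1(u)$. For $j\in[n]$ put
\begin{equation*}
h_j(a)=u_1(a_1,\dots,a_j,y_{j+1},\dots,y_n).
\end{equation*}
Define a game $v$ by $v_1=u_1$ and $v_j=-h_j$ for $j\geq2$, and take $x\in S(v)\subseteq CCE(v)$. If player $j\geq 2$ deviates from $x$ to the mixed strategy $y_j$, he gets $-h_{j-1}(x)$. The deviation is not profitable, so $h_j(x)\leq h_{j-1}(x)$. Therefore
\begin{equation*}
u_1(x)=h_n(x)\leq\dots\leq h_1(x)=u_1(x_1,y_2,\dots,y_n)\leq mm_1(u).
\end{equation*}
Finally, $NE$ is nonempty and satisfies both axioms. In a Nash equilibrium $x$ of a game where $i$ has payoff function $u_i$, he gets $V_i(x_{-i})\geq mm_i(u)$.
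\end{proof}

The largest solution that satisfies \textbf{(SE)} and \textbf{(MIR)} is
\begin{equation*}
R(u):=\{x: v_i(x)\geq mm_i(v)\text{ for all } i \text{ and all } v \text{ equivalent to } u\}.
\end{equation*}
This set is convex, and $\conv NE(u)\subseteq R(u)\subseteq CCE(u)$. With two players $R(u)=CCE(u)$, because then $x_{-i}\in X_{-i}$ for every $x$. With three players, the example above shows that $R(u)$ need not contain $CE(u)$.

\subsection{Restriction to Lotteries over Equilibria}

A \emph{bet} in $u$ is a triple $(i,c,t)$ with $i\in[n]$, $c\in A_i$ and $t\in[0,1]$. A \emph{bettor} with this bet is an additional player who chooses $b\in\{0,1\}$ and receives
\begin{equation*}
b\cdot(\one_{\{a_i=c\}}-t).
\end{equation*}
That is, he may pay $t$ for a ticket that is worth 1 if player $i$ plays $c$. The payoffs of the other players are unchanged.

\begin{axiom}
\textbf{Irrelevance of Bettors (IB)}: If $u'$ is obtained from $u$ by adding a bettor, then every $x\in S(u)$ is the marginal on $A$ of some $x'\in S(u')$.
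\end{axiom}

The reason for the axiom is that a model should not have to list everyone who has a stake in the outcome but no influence on it. The axiom says nothing about what the bettor knows: under $x'$ his decision may be correlated with the play in any way. The solutions $NE$, $CE$ and $CCE$ satisfy \textbf{(IB)}, since the bettor can take a fixed decision that is optimal against $x$. So does $\conv NE$, since we can extend each equilibrium in the lottery separately.

The next property isolates what we need from \textbf{(SE)} and \textbf{(MIR)}. It says that a player would not gain by giving up his own part in $x$ and acting instead on the choices of players who do not affect him.

\begin{property}
\textbf{No Consultation Improvement (NCI)}: Let $x\in S(u)$, and let the opponents of $i$ be partitioned into sets $D$ and $O$ so that $u_i$ depends only on $(a_i,a_D)$. Then $u_i(x)\geq\E_x[u_i(\beta(a_O),a_D)]$ for every map $\beta:A_O\rightarrow A_i$.
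\end{property}

\begin{proposition}\label{pro:nci}
Axioms \textbf{(SE)} and \textbf{(MIR)} imply property \textbf{(NCI)}.
\end{proposition}

\begin{proposition}\label{pro:main}
If $S$ satisfies \textbf{(NCI)} and \textbf{(IB)}, then $S(u)\subseteq\conv NE(u)$ for every $u$.
\end{proposition}

Since $\conv NE$ itself satisfies \textbf{(SE)}, \textbf{(MIR)} and \textbf{(IB)}, we obtain the following.

\begin{corollary}\label{cor:largest}
The largest solution that satisfies \textbf{(SE)}, \textbf{(MIR)} and \textbf{(IB)} is $\conv NE$.
\end{corollary}

Say that $S$ gives the \emph{best guarantees} if $g_i^S(u)\geq g_i^T(u)$ for all $u$, all $i$, and all nonempty solutions $T$ that satisfy \textbf{(SE)} and \textbf{(PIR)}. By Proposition \ref{pro:top} this is equivalent to \textbf{(MIR)}.

\begin{corollary}\label{cor:best}
A nonempty solution $S$ that satisfies \textbf{(SE)}, \textbf{(PIR)} and \textbf{(IB)} gives the best guarantees if and only if $S(u)\subseteq\conv NE(u)$ for every $u$.
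\end{corollary}

Thus, if such a solution uses more than a public lottery over Nash equilibria in even one game, then in some game it holds a player below his minmax value.

\begin{proof}[Proof of Proposition \ref{pro:nci}]
Let $v=u+z(i,f)$, where $f(a_{-i})=-u_i(\beta(a_O),a_D)$. Suppose that the opponents play so that $a_D$ and $a_O$ are independent. The mixed strategy that has the distribution of $\beta(a_O)$ then gives player $i$ exactly $0$ in $v$. Hence $mm_i(v)\geq0$. Every $x\in S(u)=S(v)$ therefore satisfies $v_i(x)\geq0$, which is the required inequality.
\end{proof}

This proof uses independence between two groups only. So Corollary \ref{cor:largest} remains true if $mm_i$ is replaced by the weaker level
\begin{equation*}
\max_{(D,O)}\ \min_{p\in\Delta(A_D),\,q\in\Delta(A_O)}V_i(p\times q),
\end{equation*}
where $(D,O)$ ranges over the partitions of the opponents into two possibly empty groups.

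\begin{proof}[Proof of Proposition \ref{pro:main}]
The idea is that the bettors' decisions act as a public signal, given which the players are almost independent.

Fix $x\in S(u)$ and an integer $M\geq2$. For every $i\in[n]$, $c\in A_i$ and $t\in\{1/M,\dots,(M-1)/M\}$, add two bettors with the bet $(i,c,t)$, a \emph{first} and a \emph{second}. Repeated use of \textbf{(IB)} gives a behavior $x'$ in the solution of the enlarged game whose marginal on $A$ is $x$. Probabilities below refer to $x'$. Let $a$ be the action profile of the $n$ original players, let $B$ be the vector of decisions of all the first bettors, and let $p^B\in\Delta(A)$ be the conditional distribution of $a$ given $B$.

\emph{The bettors.} Fix a bet $(i,c,t)$, and let $b$ and $b'$ be the decisions of its first and second bettor. Put
\begin{equation*}
W=\one_{\{a_i=c\}}-t,\qquad w=\E[W\mid B,a_{-i}].
\end{equation*}
We apply \textbf{(NCI)} to both bettors, with $D=\{i\}$. For the first we use the rule that copies $b'$. For the second we use the rule that accepts when $w>0$. This rule is allowed, because it depends only on $B$ and $a_{-i}$. Since $b$ is a coordinate of $B$, we get
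\begin{equation*}
\E[bw]=\E[bW]\geq\E[b'W]\geq\E[\one_{\{w>0\}}W]=\E[\max\{w,0\}].
\end{equation*}
But $bw\leq\max\{w,0\}$ always, so equality holds with probability one. Thus $w\geq0$ when $b=1$, and $w\leq0$ when $b=0$.

Now fix $i$, $c$ and a value of $B$ that has positive probability. Consider the numbers $\Pr(a_i=c\mid B,a_{-i})$, as $a_{-i}$ ranges over the support of $p^B_{-i}$. For each $t$ in the grid, they are either all at least $t$ or all at most $t$. So any two of them differ by at most $1/M$, and each is within $1/M$ of their weighted average $p_i^B(c)$. Consequently
\begin{equation}\label{eq:ind}
\left|p^B(a)-p^B_i(a_i)\,p^B_{-i}(a_{-i})\right|\leq 1/M\quad\text{for all } i\in[n] \text{ and } a\in A.
\end{equation}

\emph{The original players.} Apply \textbf{(NCI)} to player $i\in[n]$, where $O$ is the set of bettors and the rule plays a best reply to $p^B_{-i}$. Since $u_i(x)=\E[u_i(p^B)]$, this gives
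\begin{equation}\label{eq:reg}
\E\left[V_i(p^B_{-i})-u_i(p^B)\right]\leq0.
\end{equation}

\emph{The limit.} The distribution $\nu_M$ of $p^B$ is a probability measure on the compact set $\Delta(A)$, and its mean is $x$. Let $\nu$ be a weak limit of a subsequence of $(\nu_M)$ as $M\rightarrow\infty$. Its mean is also $x$. By \eqref{eq:ind}, $\nu$-almost every $p$ satisfies $p=p_i\times p_{-i}$ for all $i$, and is therefore a product distribution. By \eqref{eq:reg} and continuity,
\begin{equation*}
\int\left(V_i(p_{-i})-u_i(p)\right)d\nu(p)\leq0\quad\text{for all } i.
\end{equation*}
On product distributions the integrand is nonnegative, so it vanishes $\nu$-almost everywhere. Hence $\nu$ is concentrated on the compact set $NE(u)$, and $x\in\conv NE(u)$.
\end{proof}

\subsection{Containment of Lotteries over Equilibria}

The axioms of Corollary \ref{cor:largest} allow the solution to be empty. Axiom \textbf{(SM)} brings in the pure equilibria. To bring in the rest we use two standard requirements. The first is one direction of the invariance of Kohlberg and Mertens \citep{km}.

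\begin{axiom}
\textbf{Redundant Actions (RA)}: Let $u'$ be obtained from $u$ by giving player $i$ a new action that is payoff-equivalent, for all players, to some $y_i\in\Delta(A_i)$. If $x'\in S(u')$, then replacing the new action in $x'$ by an independent draw from $y_i$ yields a behavior in $S(u)$.
\end{axiom}

\begin{axiom}
\textbf{Convexity (CO)}: $S(u)$ is convex for every $u$.
\end{axiom}

\begin{proposition}\label{pro:cont}
If $S$ satisfies \textbf{(SE)}, \textbf{(SM)}, \textbf{(RA)} and \textbf{(CO)}, then $S(u)\supseteq\conv NE(u)$ for every $u$.
\end{proposition}

The replacement in \textbf{(RA)} is linear and sends Nash equilibria to Nash equilibria, so $\conv NE$ satisfies \textbf{(RA)}. It also satisfies \textbf{(SM)} and \textbf{(CO)}. Together with Corollary \ref{cor:largest}, this gives an exact characterization.

\begin{corollary}\label{cor:unique}
The only solution that satisfies \textbf{(SE)}, \textbf{(MIR)}, \textbf{(IB)}, \textbf{(SM)}, \textbf{(RA)} and \textbf{(CO)} is $\conv NE$.
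\end{corollary}

\begin{proof}[Proof of Proposition \ref{pro:cont}]
Let $y\in NE(u)$. Give each player $i$ in turn a new action equivalent to $y_i$. The profile of new actions is a pure Nash equilibrium of the final game, so by \textbf{(SE)} and \textbf{(SM)} it belongs to the solution of that game. Applying \textbf{(RA)} $n$ times gives $y\in S(u)$. Now use \textbf{(CO)}.
\end{proof}

No axiom in Corollary \ref{cor:unique} can be dropped. Each of the following solutions differs from $\conv NE$ and satisfies the other five.
\begin{center}
\begin{tabular}{ll}
Dropped axiom & Solution\\ \hline
\textbf{(SE)} & $\{x:u_i(x)\geq mm_i(u)\text{ for all }i\}$\\
\textbf{(MIR)} & $CCE$\\
\textbf{(IB)} & $R$\\
\textbf{(SM)} & the empty solution\\
\textbf{(RA)} & $\conv PNE$\\
\textbf{(CO)} & $NE$
\end{tabular}
\end{center}
For the first row, note that neither a bettor nor a redundant action changes the minmax values of the existing players, and that a bettor's best fixed decision gives him at least his own minmax value. For the third row, note in addition that equivalent games remain equivalent when the same redundant action is added to both.

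\section{Games with Many Players}

Axiom \textbf{(IB)} compares games with different sets of players. In this section we drop it, and show that in large games \textbf{(SE)} and \textbf{(MIR)} have a similar effect by themselves. These two axioms imply $S(u)\subseteq R(u)$, so we begin by describing $R(u)$.

\begin{proposition}\label{pro:R}
A behavior $x$ belongs to $R(u)$ if and only if for every $i$ there is a finitely supported probability measure $\mu_i$ on $X_{-i}$ such that
\begin{equation}\label{eq:R}
x_{-i}=\int y\,d\mu_i(y)\qquad\text{and}\qquad u_i(x)\geq\int V_i(y)\,d\mu_i(y),
\end{equation}
where the first integral is taken in $\Delta(A_{-i})$.
\end{proposition}

In words, each player does at least as well as he could by observing some signal that makes his opponents conditionally independent. Different players may need different signals.

\begin{proof}
Adding $z(i,f)$ to the game adds $f(x_{-i})$ to both sides of the inequality in \eqref{eq:R}. So if \eqref{eq:R} holds for $u$, it holds for every equivalent game $v$, and it implies $v_i(x)\geq mm_i(v)$.

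Conversely, suppose that no $\mu_i$ exists for player $i$. Let $K$ be the convex hull of the compact set $\{(y,V_i(y)):y\in X_{-i}\}\subseteq\Delta(A_{-i})\times\mathbb{R}$. Then $(x_{-i},u_i(x))$ lies outside the closed convex set $K^+=K+(\{0\}\times\mathbb{R}_+)$. By separation there are $f:A_{-i}\rightarrow\mathbb{R}$ and $\alpha,\gamma\in\mathbb{R}$ such that
\begin{equation*}
f(x_{-i})+\alpha u_i(x)<\gamma\leq f(p)+\alpha s\quad\text{for all }(p,s)\in K^+.
\end{equation*}
Since $s$ can be arbitrarily large, $\alpha\geq0$. Since $x_{-i}$ is a mixture of pure profiles, it is the first coordinate of a point of $K$, so $\alpha\neq0$. Rescale so that $\alpha=1$. In the game $v=u+z(i,f)$ we have $v_i(x)<\gamma\leq mm_i(v)$, so $x\notin R(u)$.
\end{proof}

As a first application, one outsider can replace all the bettors in Corollary \ref{cor:largest} if his payoff may be tailored to the game. This is a passive version of the kibitzer of \citep{myth}. Let him choose $b\in A$ and receive $\sum_iu_i(b_i,a_{-i})$, and let $x$ be the marginal on $A$ of a behavior that $R$ allows in the enlarged game. By \textbf{(NCI)} for the original players, he gets at most $\sum_iu_i(x)$. By \eqref{eq:R} he gets at least $\int\sum_iV_i(y_{-i})\,d\mu(y)$, for some lottery $\mu$ over product distributions whose mean is $x$. Since $V_i(y_{-i})\geq u_i(y)$, every $y\in\supp\mu$ is a Nash equilibrium.

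For large games we use the bounded differences inequality \citep{mc}. Let $F$ be a function of $N$ independent variables, each of which can change it by at most $c$. Then for all $s\in\mathbb{R}$ and $\varepsilon>0$,
\begin{equation}\label{eq:mc}
\E e^{s(F-\E F)}\leq e^{s^2Nc^2/8},\qquad
\Pr(F-\E F>\varepsilon)\leq e^{-2\varepsilon^2/(Nc^2)}.
\end{equation}
In particular, the variance of $F$ is at most $Nc^2/4$.

Let $m=\max_i|A_i|$. The \emph{regret} of player $i$ at a pure profile $a$ is $V_i(a_{-i})-u_i(a)$. A game is \emph{$\lambda$-Lipschitz} if no player can change another player's payoff by more than $\lambda$ by changing his own action.

\begin{proposition}\label{pro:lip}
If $u$ is $\lambda$-Lipschitz and $x\in R(u)$, then the expected regret of every player under $x$ is at most $\lambda\sqrt{(n-1)(\ln m)/2}$.
\end{proposition}

When $\lambda=O(1/n)$ and $m$ is fixed, the bound is $O(1/\sqrt n)$. With high probability, most players then almost best reply to the realized profile.

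\begin{proof}
Fix $y\in X_{-i}$, draw $a_{-i}$ from $y$, and put $F_b=u_i(b,a_{-i})-u_i(b,y)$ for $b\in A_i$. By Jensen's inequality and \eqref{eq:mc}, for every $s>0$,
\begin{equation*}
\E_y[V_i(a_{-i})]-V_i(y)\leq\E_y\Big[\max_bF_b\Big]\leq\frac1s\ln\sum_b\E_ye^{sF_b}\leq\frac{\ln m}{s}+\frac{s(n-1)\lambda^2}{8}.
\end{equation*}
The infimum over $s$ is the stated bound. Integrate with respect to $\mu_i$ and use \eqref{eq:R}.
\end{proof}

More is true for replicas. Fix a game $u$ with $n\geq2$ players and payoffs in $[0,1]$. Its \emph{$k$-fold replica} $u^k$ has $n$ populations of $k$ players each, and the members of population $i$ have the action set $A_i$. Let $Z_j\in\Delta(A_j)$ be the empirical distribution of the actions in population $j$, and let $Z=(Z_1,\dots,Z_n)$. A member $q$ of population $i$ receives $u_i(a_q,Z_{-i})$. The \emph{outcome} of a behavior $x$ of $u^k$ is
\begin{equation*}
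\pi(x)=\E_x[Z_1\times\dots\times Z_n]\in\Delta(A),
\end{equation*}
which is the distribution of play when one member of each population is chosen at random. Every correlated equilibrium of $u$ is the outcome of a correlated equilibrium of $u^k$: give all members of a population the same recommendation. So replication does not bring correlated equilibria any closer to Nash equilibria.

For a Nash equilibrium $y^*$ of $u$, let $\Sigma(y^*)=\times_i\Delta(\supp y^*_i)$. Choose $c_i\in\supp y_i^*$ for each $i$, and let $F$ be the map with coordinates
\begin{equation*}
F_{i,d}(z)=u_i(d,z_{-i})-u_i(c_i,z_{-i}),\qquad i\in[n],\ d\in\supp y_i^*\setminus\{c_i\}.
\end{equation*}
The equilibrium is \emph{regular} if no action outside $\supp y_i^*$ is a best reply to $y^*_{-i}$, for any $i$, and the restriction of $F$ to $\Sigma(y^*)$ has an invertible derivative at $y^*$. In almost every game all equilibria are regular \citep{h}.

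\begin{proposition}\label{pro:rep}
Let $u$ have $n\geq2$ players and payoffs in $[0,1]$, and let $k\geq2$.
\begin{enumerate}
\item If $x\in R(u^k)$, then $\pi(x)\in CE(u)$.
\item If $x\in R(u^k)$ and $\varepsilon>0$, then the probability that some player has regret above $\varepsilon$ is at most $nkm\,e^{-k\varepsilon^2/(2(n-1))}$.
\item The set $\pi(R(u^k))$ contains $\conv NE(u)$, and the Hausdorff distance between these sets tends to zero as $k\rightarrow\infty$.
\item If all Nash equilibria of $u$ are regular, this distance is at most $C/k$, where $C$ depends only on $u$.
\end{enumerate}
\end{proposition}

In \citep{b}, correlated equilibrium is reached through a separate axiom that imposes individual rationality after each recommendation. By part 1, the ex ante axiom \textbf{(MIR)} suffices once each player has a twin. Part 4 gives a rate faster than the $1/\sqrt{k}$ scale on which $Z$ fluctuates in a mixed equilibrium.

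\begin{proof}
We start with an equal treatment argument. Let $p\neq q$ be members of population $i$, and let $\mu_p$ be the measure that Proposition \ref{pro:R} gives for $x\in R(u^k)$ and player $p$. For $y\in\supp\mu_p$, let $\bar y_j$ be the average mixed strategy of the members of population $j$ other than $p$. Under $y$, the expectation of $\times_{j\neq i}Z_j$ is the product distribution $\bar y_{-i}$. The payoff of $q$ does not depend on the action of $p$, so
\begin{equation*}
u^k_q(x)=\int u_i(y_q,\bar y_{-i})\,d\mu_p(y)\leq\int V_i(\bar y_{-i})\,d\mu_p(y)\leq u^k_p(x).
\end{equation*}
Exchanging $p$ and $q$ shows that equality holds throughout. Hence, for every $y\in\supp\mu_p$ and every $q\neq p$ in population $i$,
\begin{equation}\label{eq:twin}
\text{every action in }\supp y_q\text{ is a best reply to }\bar y_{-i}.
\end{equation}

\emph{Part 1.} For $c,d\in A_i$, \eqref{eq:twin} gives
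\begin{multline*}
\E_x\left[\one_{\{a_q=c\}}\big(u_i(c,Z_{-i})-u_i(d,Z_{-i})\big)\right]\\
=\int y_q(c)\big(u_i(c,\bar y_{-i})-u_i(d,\bar y_{-i})\big)\,d\mu_p(y)\geq0.
\end{multline*}
Since $k\geq2$, the left side is nonnegative for every $q$ in population $i$. Averaging over $q$ gives the correlated equilibrium inequality of $\pi(x)$ for the deviation from $c$ to $d$.

\emph{Part 2.} Fix $y\in\supp\mu_p$ and condition on $a_q=c\in\supp y_q$. For $d\in A_i$, the gain $u_i(d,Z_{-i})-u_i(c,Z_{-i})$ has nonpositive mean by \eqref{eq:twin}. It is a function of $(n-1)k$ independent actions, each of which can change it by at most $2/k$. By \eqref{eq:mc} it exceeds $\varepsilon$ with probability at most $e^{-k\varepsilon^2/(2(n-1))}$. Average over $c$ and $y$, and sum over $d$ and over all $nk$ players $q$.

\emph{Part 3.} If $y^*\in NE(u)$ and all members of each population $i$ play $y^*_i$ independently, we get a Nash equilibrium of $u^k$ with outcome $y^*$. The inclusion follows by convexity.

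We measure distances between mixed profiles of $u$ by the maximum norm $|\cdot|$ on $\times_i\Delta(A_i)$. Given $\delta>0$, compactness provides $\varepsilon>0$ such that every $\varepsilon$-Nash equilibrium of $u$ is within $\delta$ of $NE(u)$. If no player has regret above $\varepsilon$, then $Z$ is an $\varepsilon$-Nash equilibrium of $u$. By part 2, $Z$ is therefore within $\delta$ of $NE(u)$ with probability tending to one, uniformly over $x\in R(u^k)$. The map $z\mapsto z_1\times\dots\times z_n$ is Lipschitz and $\delta$ is arbitrary, so the distance tends to zero.

\emph{Part 4.} All constants below depend only on $u$. Call a quantity \emph{negligible} if it is $O(e^{-\kappa k})$ for some $\kappa>0$, and call an event negligible if its probability is.

An equilibrium close to a regular equilibrium $y^*$ has the same support and solves $F=0$, so it equals $y^*$. Hence $NE(u)$ is finite. Choose $\delta>0$ so small that the following hold for each $y^*\in NE(u)$:
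\begin{enumerate}
\item[(a)] all other equilibria are at distance more than $4\delta$ from $y^*$;
\item[(b)] all positive probabilities in $y^*_1,\dots,y^*_n$ exceed $2\delta$;
\item[(c)] when $|z-y^*|\leq\delta$, each action outside $\supp y^*_i$ earns at least $\delta$ less than a best reply to $z_{-i}$;
\item[(d)] $|z-y^*|=O(|F(z)|)$ for $z\in\Sigma(y^*)$ with $|z-y^*|\leq\delta$.
\end{enumerate}
Let $x\in R(u^k)$, and let $H(y^*)$ be the event that $Z\in\Sigma(y^*)$ and $|Z-y^*|\leq\delta$. These events are disjoint. Take $\varepsilon<\delta$ as in part 3. By part 2 and (c), the complement of their union is negligible.

Fix $y^*$, write $H=H(y^*)$, and fix a coordinate $F_{i,d}$. Take a member $p$ of population $i$, and generate $x$ as follows. Draw $y$ from $\mu_p$, then $a_{-p}$ from $y$, and then $a_p$ from its conditional distribution under $x$ given $a_{-p}$. The action of $p$ moves $Z$ by at most $1/k$, so by \eqref{eq:mc} the event $|Z-\bar y|>\delta$ is negligible.

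Let $G$ be the event $|\bar y-y^*|\leq2\delta$, which depends only on $y$. Outside the two negligible events above, $H$ implies $G$. Conversely, outside these events $G$ implies $|Z-y^*|\leq3\delta$, and hence $H$ by (a). So the symmetric difference of $G$ and $H$ is negligible.

On $G$, both $d$ and $c_i$ have positive probability under $\bar y_i$, by (b). By \eqref{eq:twin} both are best replies to $\bar y_{-i}$. So, conditionally on any $y$ in $G$, the variable $F_{i,d}(Z)$ has mean \emph{exactly} zero, and its variance is at most $(n-1)/k$. Since $|F_{i,d}|\leq1$, it follows that
\begin{equation*}
\E_x[\one_HF_{i,d}(Z)]\text{ is negligible},\qquad\E_x[\one_HF_{i,d}(Z)^2]=O(1/k).
\end{equation*}
These two estimates concern only $x$, and they hold for every coordinate of $F$. The second, together with (d), gives $\E_x[\one_H|Z-y^*|^2]=O(1/k)$. On $\Sigma(y^*)$ we have $F(z)=J(z-y^*)+O(|z-y^*|^2)$ with $J$ invertible, so the first then gives $\E_x[\one_H(Z-y^*)]=O(1/k)$. Expanding the map $z\mapsto z_1\times\dots\times z_n$ around $y^*$, we obtain
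\begin{equation*}
\E_x[\one_H\cdot(Z_1\times\dots\times Z_n)]=\Pr(H)\,(y_1^*\times\dots\times y_n^*)+O(1/k).
\end{equation*}
Now sum over the finitely many equilibria. The weights $\Pr(H(y^*))$ add up to one, up to a negligible error, so $\pi(x)$ is within $O(1/k)$ of $\conv NE(u)$.
\end{proof}

\end{document}
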